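# A Short Consistency Proof for the Generalized Robust Bayesian Committee Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized robust Bayesian committee machine (GRBCM) combines Gaussian process (GP) experts that share one random subset of the data. Liu et al. (2018) assert that its predictive mean and variance converge to the true response and noise variance, however the remaining data are divided. We give a short proof that controls every expert by one number, the posterior variance of the shared expert, and uses no consistency theorem for GPs. The assertion is false if read literally, because it omits regularity conditions on the inputs, the kernel and the response. We state such conditions, prove both limits for every partition and the full original range of expert numbers, and show by counterexamples that none of the three conditions can be deleted.

## 1. Introduction

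Exact GP regression on $n$ observations costs $\mathcal O(n^3)$ operations. Aggregation models lower this cost by fitting $M$ small experts and merging their predictions (Tresp, 2000; Deisenroth & Ng, 2015). The merging can, however, destroy consistency (Bachoc et al., 2017).

To restore it, Liu et al. (2018) introduced GRBCM, in which all experts also see a common random subset. Their main theorem, Proposition 3 of that paper, states that GRBCM is consistent with up to $\mathcal O(\sqrt n)$ experts. Its proof imports a posterior consistency theorem (Choi & Schervish, 2004) and a kriging variance bound (Vazquez & Bect, 2010), and it is carried out for the squared exponential (SE) kernel. We know of no other proof. In their analysis of a different aggregation, Chen & Tuo (2024) take the consistency of the individual experts as an assumption.

This paper first reduces the theorem to one estimate. If the shared expert has $m=n/M$ points and latent variance $v$, then the error of GRBCM is $\mathcal O(\sqrt v+Mv^{3/2})$, so $v=o(m^{-2/3})$ suffices. Next, we obtain this estimate by averaging observations near the point where the variance is largest. These two steps form the whole proof, which is Appendix B. The other appendices concern the scope of the theorem and are not used in that proof.

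## 2. GRBCM revisited

### 2.1. Data and experts

We observe $y_j=\mu_\eta(x_j)+\epsilon_j$ at inputs $x_1,\dots,x_n\in\Omega\subset[0,1]^d$. The errors are i.i.d. with mean zero and variance $\sigma_\eta^2>0$. If the inputs are random, we condition on them.

The data are divided into $M=M_n$ subsets of size $m$. The communication subset $\mathcal D_c=\mathcal D_1$ is drawn uniformly without replacement. The subsets $\mathcal D_2,\dots,\mathcal D_M$ are formed by any rule that does not look at the responses.

The experts share a fixed continuous stationary kernel
$$k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}S(d\omega),$$
whose reproducing kernel Hilbert space is denoted by $\mathcal H$. They also share a noise variance $\sigma^2=\sigma^2_{\epsilon,n}$. As in the original proof, $\sigma^2\to\sigma_\eta^2$. We allow $\sigma^2$ to be estimated from the data, with convergence in probability.

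An expert with kernel matrix $K$ and cross-covariance vector $k_*$ predicts at $x_*$ with mean $w^{\mathsf T}y$, where $w=(K+\sigma^2I)^{-1}k_*$. Its predictive variance is $\sigma^2+v(x_*)$, with *latent variance*
$$v(x_*)=k(x_*,x_*)-k_*^{\mathsf T}w=\Big\|k(x_*,\cdot)-\sum_jw_jk(x_j,\cdot)\Big\|_{\mathcal H}^2+\sigma^2\|w\|_2^2. \tag{1}$$
This standard identity follows by expanding the square (see Kanagawa et al., 2018).

In the *GP model*, the response is $f\sim\mathcal{GP}(0,k)$ and the noise has variance $\sigma^2$. There $w^{\mathsf T}y$ is the orthogonal projection of $f(x_*)$ on the span of the observations, and $v(x_*)$ is its mean squared error. Hence the latent variance decreases when data are added and increases with $\sigma^2$.

### 2.2. Prediction aggregation

Expert $c$ uses $\mathcal D_c$, and expert $i\ge2$ uses $\mathcal D_c\cup\mathcal D_i$. For $i\in\{c,2,\dots,M\}$, let $\mu_i$, $v_i$ and $p_i=(\sigma^2+v_i)^{-1}$ be the mean, latent variance and precision at $x_*$. With $\beta_i=\frac12\log(p_i/p_c)$, GRBCM is defined by
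$$\sigma_{\mathcal A}^{-2}=p_2+\sum_{i=3}^M\beta_i(p_i-p_c),\qquad 
\sigma_{\mathcal A}^{-2}\mu_{\mathcal A}=p_2\mu_2+\sum_{i=3}^M\beta_i(p_i\mu_i-p_c\mu_c). \tag{2}$$

### 2.3. Discussion of the existing proof

Liu et al. assume dense inputs, a stationary kernel $k>0$, a continuous response, $M\to\infty$ and $\lim n/M^2>0$. They conclude that $\mu_{\mathcal A}\to\mu_\eta(x_*)$ and $\sigma^2_{\mathcal A}\to\sigma^2_\eta$. These hypotheses alone are insufficient.

**Proposition 1.** *For the SE kernel, $\mu_\eta=0$ and $M=\sqrt n$, there are a dense input sequence in $[0,1]$ and a partition rule such that $\sigma^2_{\mathcal A}\to0$ in probability at $x_*=1$.*

Appendix A gives the construction. The original argument does use three further premises: nearest-neighbour distances of order $1/m$, the smoothness of the SE kernel, and an unspecified smoothness of the response.

Even with these premises, two of its steps need replacing. It passes from convergence of each expert to convergence uniformly over a growing number of experts. It also applies a noise-free variance bound to obtain $v_c=\mathcal O(m^{-2})$, which is impossible with noise. Indeed, (1) and the Cauchy–Schwarz inequality give, for any expert and any $g\in\mathcal H$,
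$$g(x_*)^2\le v(x_*)\Big(\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_jg(x_j)^2\Big). \tag{3}$$
Taking $g=k(x_*,\cdot)$ shows that $v_c$ is at least of order $1/m$.

## 3. Consistency of GRBCM

### 3.1. Main result

The following conditions take the place of the three unstated premises. All cubes are closed and parallel to the axes.

- **(A1) Inputs.** The point $x_*$ lies in a cube $Q\subset\Omega$ with the following property. For some $c_0>0$ and all large $n$, every subcube of side $h\ge n^{-1/(3d)}$ contains at least $c_0nh^d$ inputs.
- **(A2) Kernel.** For some real $s>d$, we have $\kappa_s^2:=\int\|\omega\|_1^{2s}S(d\omega)<\infty$.
- **(A3) Response.** Either $\mu_\eta\in\mathcal H$, or $\mu_\eta$ is drawn from $\mathcal{GP}(0,k)$ independently of the inputs, the noise and the partition.

On $\Omega=[0,1]^d$, regular grids satisfy (A1) at every point, including the boundary. By Hoeffding's inequality, so do almost all i.i.d. samples from a density bounded below. Condition (A2) covers the SE and rational quadratic kernels, and the Matérn kernels with $\nu>d$.

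**Proposition 2.** *Assume (A1)–(A3) and $\liminf n/M^2>0$. Then, for every partition of the data outside $\mathcal D_c$,*
$$\mu_{\mathcal A}\to\mu_\eta(x_*)\quad\text{and}\quad\sigma^2_{\mathcal A}\to\sigma^2_\eta\qquad\text{in probability.}$$

Appendix B contains the proof. It does not need $k>0$, $M\to\infty$ or Gaussian noise.

*Remark 1.* The proof also gives the rate
$$\mu_{\mathcal A}-\mu_\eta(x_*)=\mathcal O_P\big(m^{-s/(2s+d)}+Mm^{-3s/(2s+d)}\big).$$

For the SE kernel the space $\mathcal H$ is small. The same argument reaches ordinary smooth responses, including the toy function of Liu et al.

**Proposition 3.** *For the SE kernel, Proposition 2 remains true if (A3) is replaced by the condition that $\mu_\eta$ is of class $C^{10d}$ on a neighbourhood of $[0,1]^d$.*

This is proved in Appendix C. We have not optimized the number $10d$.

### 3.2. Relation to earlier techniques

The arrangement (2), and the bounding of $\beta_i$ and $p_i-p_c$ through the communication variance, are due to Liu et al. The simplification is that the same variance also bounds the error of every expert's mean. Taking expectations then removes the need for both a posterior consistency theorem and uniform convergence of the experts.

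Our variance estimate is a sampling inequality in the sense of Wendland & Rieger (2005) and Rieger & Zwicknagl (2010). Applying Markov's polynomial inequality along a segment from a maximum point is a standard device in that literature (Wendland, 2005, Chapter 3). Lederer et al. (2019) bound the variance through the number of nearby observations. For the SE kernel with $d=1$ they obtain $\mathcal O(m^{-2/3})$, just short of what is needed here. We do not claim the variance rate as new; see Yang et al. (2017) for a spectral approach.

## 4. Toy examples

The example of Proposition 1 satisfies (A2) and (A3), so (A1) cannot be deleted. The same is true of the other two conditions.

**Proposition 4.** *Let $M=\sqrt n$. In each case below there are inputs satisfying (A1) and a partition rule for which $\mu_{\mathcal A}$ is inconsistent at $x_*=0$.*

*(a) The kernel is Matérn with any $\nu<d$, and $\mu_\eta$ is drawn from the prior.*

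*(b) The kernel is SE, $d=1$, and $\mu_\eta$ is a suitable continuous function.*

Appendix D gives the constructions. By (a), condition (A2) is sharp within the Matérn family, apart from the endpoint $\nu=d$, which we do not treat.

## 5. Conclusions

The consistency of GRBCM follows from the single estimate $v_c=o(m^{-2/3})$, which has an elementary proof in every dimension. Some regularity of the inputs, kernel and response must be added to the original statement. Like the original proof, ours keeps the kernel parameters fixed and assumes a consistent noise variance. It does not analyse their training by marginal likelihood.

## A. Proof of Proposition 1

As in the counterexample of Bachoc et al. (2017), we put most inputs far from the test point. Take $k(x,x')=e^{-(x-x')^2/2}$, $\sigma=\sigma_\eta=1$ and $n=M^2$. Let $(x_{l^4})_{l\ge1}$ be dense in $(0,1]$, and let all other inputs equal $0$.

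With probability at least $1-n^{1/4}/M\to1$, the subset $\mathcal D_c$ contains only zeros. In that case $v_c\ge\operatorname{Var}(f(1)\mid f(0))=1-e^{-1}>0.63$.

Place the nonzero inputs in different subsets with indices $i\ge3$. An expert with an input in $[3/4,1]$ has $v_i\le1-\frac12e^{-1/16}<0.54$, so it adds at least a fixed positive amount to the precision in (2). The number of such experts tends to infinity, and no term is negative. Hence $\sigma_{\mathcal A}^{-2}\to\infty$. ∎

## B. Proof of Proposition 2

We use Markov's polynomial inequality (Borwein & Erdélyi, 1995, Chapter 5): a polynomial $q$ of degree at most $\ell$ satisfies
$$\max_{[0,T]}|q'|\le\frac{2\ell^2}{T}\max_{[0,T]}|q|.$$
It extends to coefficients in a Hilbert space by taking inner products with unit vectors.

**Lemma.** *Let $s>0$, $\kappa_s<\infty$ and $T=4\lceil s\rceil^2$. Let $Q$ be a cube of side at least $Th$. If each subcube of side $h$ contains at least $N>0$ inputs of an expert, then*
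$$\max_Q\sqrt{v(x)}\le2\sigma/\sqrt N+6\kappa_s(Th)^s.$$

*Proof.* Work in the GP model with the $L^2$ norm. Let $\Pi$ be the projection on the span of the expert's observations, and put $r(x)=(I-\Pi)f(x)$. Then $\|r(x)\|=\sqrt{v(x)}$. Let $A$ be its maximum over $Q$, attained at $x_0$.

Shrink $Q$ towards $x_0$ to a cube $Q_0$ of side $h$. For $x\in Q_0$, the points $x_t=x_0+t(x-x_0)$ with $0\le t\le T$ stay in $Q$.

The map $f(x)\mapsto e^{\mathrm i\omega\cdot x}$ is an isometry into $L^2(S)$, and Taylor's formula gives $|e^{\mathrm i\theta}-\sum_{0\le j<s}(\mathrm i\theta)^j/j!|\le2|\theta|^s$ for real $\theta$. Since $I-\Pi$ is a contraction, there is a polynomial $q$ of degree less than $s$ with $q(0)=r(x_0)$ and
$$\|r(x_t)-q(t)\|\le\rho:=2\kappa_s(Th)^s\qquad(0\le t\le T).$$
Thus $\|q\|\le A+\rho$ on $[0,T]$, and Markov's inequality gives $\|q(1)-q(0)\|\le(A+\rho)/2$. Therefore $\|r(x)-r(x_0)\|\le(A+3\rho)/2$ for all $x\in Q_0$.

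Now average over the expert's inputs in $Q_0$. Since $(I-\Pi)y_j=0$, we have $r(x_j)=-(I-\Pi)\epsilon_j$, so the average of the $r(x_j)$ has norm at most $\sigma/\sqrt N$. Hence $A\le\sigma/\sqrt N+(A+3\rho)/2$, which is the claim. ∎

We first take $\sigma=\sigma_\eta$ and write $v=v_c$. The growth condition gives $M=\mathcal O(m)$ and $m\to\infty$.

**The communication variance.** Let $h\to0$ with $mh^{3d}\to\infty$. Divide the cube of (A1) into $\mathcal O(h^{-d})$ equal cells of side between $h/4$ and $h/2$. The number of inputs of $\mathcal D_c$ in a cell is hypergeometric, with mean at least $c_0m(h/4)^d$ and variance at most its mean. By Chebyshev's inequality, all cells receive at least half their means with probability $1-\mathcal O(1/(mh^{2d}))\to1$.

Every subcube of side $h$ contains a cell, so on this event the lemma applies with $N$ of order $mh^d$. Choosing $h=m^{-1/(2s+d)}$ and using $s>d$, we get
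$$v=\mathcal O\big(m^{-2s/(2s+d)}\big)=o(m^{-2/3}). \tag{4}$$
From now on we condition on a partition for which this event holds.

**The aggregation.** Every expert contains $\mathcal D_c$, so $0\le v_i\le v$. Hence $0\le\beta_i\le v/(2\sigma^2)$ and $0\le p_i-p_c\le v/\sigma^4$. Also $\sigma_{\mathcal A}^{-2}\ge p_c$, so $\sigma_{\mathcal A}^2p_i\le1+v/\sigma^2$.

Put $e_i=\mu_i-\mu_\eta(x_*)$ and $e_{\mathcal A}=\mu_{\mathcal A}-\mu_\eta(x_*)$. By the first identity in (2), the second also holds with errors in place of means. Thus
$$|\sigma_{\mathcal A}^{-2}-\sigma^{-2}|\le\frac v{\sigma^4}+\frac{Mv^2}{2\sigma^6},\qquad
|e_{\mathcal A}|\le\Big(1+\frac v{\sigma^2}\Big)\Big(|e_2|+\frac v{2\sigma^2}\sum_{i=3}^M(|e_i|+|e_c|)\Big). \tag{5}$$

Let $B=\max(1,\|\mu_\eta\|_{\mathcal H})$ if $\mu_\eta\in\mathcal H$, and $B=1$ for a prior draw. Any linear combination of the observations and the response at $x_*$ has second moment at most $B^2$ times its value in the GP model. Indeed, the noise parts agree, and the signal parts either agree or are compared by Cauchy–Schwarz in $\mathcal H$. In particular, $\mathbb E|e_i|\le B\sqrt v$ for every expert.

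By (4), (5) and $M=\mathcal O(m)$,
$$|\sigma_{\mathcal A}^{-2}-\sigma^{-2}|=\mathcal O(v+Mv^2)\to0,\qquad\mathbb E|e_{\mathcal A}|=\mathcal O(\sqrt v+Mv^{3/2})\to0.$$
This proves both limits when the noise variance is known.

**Estimated noise variance.** With probability tending to one, $\sigma^2=(1-t)\sigma_\eta^2$ for some $|t|\le1/2$. Let $v$ now be the communication variance at noise variance $3\sigma_\eta^2/2$. Then (4) and (5) remain valid.

For a given expert put $C=K+\sigma_\eta^2I$. The geometric series for $(C-t\sigma_\eta^2I)^{-1}$ gives $e_i=\sum_{j\ge0}t^jZ_j$, where $Z_0$ is the error at $t=0$ and $Z_j=\sigma_\eta^{2j}k_*^{\mathsf T}C^{-j-1}y$ for $j\ge1$. We already have $\mathbb EZ_0^2\le B^2v$. For $j\ge1$, the same comparison, $C\succeq\sigma_\eta^2I$ and (1) give
$$\mathbb EZ_j^2\le B^2\sigma_\eta^{4j}k_*^{\mathsf T}C^{-2j-1}k_*\le B^2\sigma_\eta^2\|C^{-1}k_*\|_2^2\le B^2v.$$
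Hence $\mathbb E\sup_{|t|\le1/2}|e_i|\le2B\sqrt v$, and (5) gives both limits as before. ∎

## C. Proof of Proposition 3

Put $L=\log m$. The spectral measure is Gaussian, so $\kappa_s\le(C_1\sqrt s)^s$ for a constant $C_1$ and all $s\ge1$. Apply the lemma and the cell count with $s=\lceil L\rceil$ and $h=L^{-3}$. For large $m$ we have $\kappa_s(Th)^s\le e^{-s}\le1/m$. Therefore $v=\mathcal O(L^{3d}/m)$ with probability tending to one.

Extend $\mu_\eta$ from $[0,1]^d$ to a compactly supported $C^{10d}$ function. Let $g$ be its Fourier truncation to $\|\omega\|_2\le R=\sqrt L/l$, where $l$ is the largest length-scale of the kernel. On this ball the spectral density is at least a constant times $e^{-l^2R^2/2}=m^{-1/2}$. By Plancherel's theorem and Cauchy–Schwarz,
$$\|g\|_{\mathcal H}=\mathcal O(m^{1/4}),\qquad\delta:=\|\mu_\eta-g\|_\infty=\mathcal O(R^{d/2-10d})=\mathcal O(L^{-19d/4}).$$

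Replacing the response $g$ by $\mu_\eta$ changes an expert's error by at most $\delta(1+\|w\|_1)$, as in Vazquez & Bect (2010). By (1), $\|w\|_1\le\sqrt{2mv}/\sigma=\mathcal O(L^{3d/2})$. Applying the moment bound of Appendix B to $g$ and then using (5), we obtain
$$e_{\mathcal A}=\mathcal O_P\Big(L^{3d}\cdot L^{3d/2}\big(m^{-1/4}+L^{-19d/4}\big)\Big)=o_P(1).$$
The variance limit follows from (5) as before. ∎

## D. Proof of Proposition 4

Take $n=m^2$, $M=m$, Gaussian noise and $\sigma=\sigma_\eta=1$. Write $v=v_c$. Statements about $\mathcal D_c$ hold with probability tending to one.

**(a)** Use a regular grid in $[0,1]^d$. Put $b=m^{-1/(2\nu+d)}$ and $\tau=b^{2\nu}=1/(mb^d)$.

The Matérn spectral density is comparable to $(1+\|\omega\|_2^2)^{-\nu-d/2}$. For a smooth compactly supported $\psi$ with $\psi(0)=1$, the function $g=\psi(\cdot/b)$ therefore has $\|g\|_{\mathcal H}^2=\mathcal O(1/\tau)$. Its support contains $\mathcal O(1/\tau)$ inputs of $\mathcal D_c$, so (3) gives $v\ge c_1\tau$ for some $c_1>0$. On the other hand, $\kappa_s<\infty$ for all $s<\nu$, so $v\to0$ by the lemma and the cell count.

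Fix $s<\nu$ close to $\nu$, and let $a=c_2\tau^{1/(2s)}$. Divide $[0,a]^d$ into $(2T)^d$ equal cells. If $c_2$ is small and $C_2$ is large, the lemma with $h=a/T$ shows that an expert with $\lceil C_2/\tau\rceil$ inputs in each cell has $v_i\le c_1\tau/2\le v/2$.

Such an expert needs only $o(m)$ of these inputs. Each cell holds order $na^d\gg m$ inputs, even after $\mathcal D_c$ is removed. We can therefore form order $na^d\tau\asymp m^{1-\gamma}$ such experts, where $\gamma=(\nu/s-1)d/(2\nu+d)$ is as small as we wish. Consequently $\Delta:=\sum_{i\ge3}\beta_i(p_i-p_c)$ satisfies
$$\Delta/\sqrt v\gtrsim m^{1-\gamma}v^{3/2}\gtrsim m^{(d-\nu)/(2\nu+d)-\gamma}\to\infty.$$

Condition on the partition. The means $\mu_c$ and $\mu_i$ are nested projections, so $\mathbb E[e_ie_c]=v_i$. Using $p_iv_i=1-p_i$ in (2) gives $\mathbb E[e_{\mathcal A}e_c]=\sigma_{\mathcal A}^2-1$. Since $\sigma_{\mathcal A}^2\le(1+v)/(1+\Delta)$, Cauchy–Schwarz yields
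$$(\mathbb Ee_{\mathcal A}^2)^{1/2}\ge\frac{1-\sigma_{\mathcal A}^2}{\sqrt v}\ge\frac{\min(1,\Delta)}{2\sqrt v}-\sqrt v\to\infty.$$
The error $e_{\mathcal A}$ is conditionally Gaussian, so $|e_{\mathcal A}|\to\infty$ in probability.

**(b)** First fix $\theta\in(0,1/4)$. Take $\lfloor\theta n\rfloor$ marked and $\lfloor\theta n\rfloor$ unmarked copies of the input $0$, and let the other inputs form a regular grid in $(0,1]$. After drawing $\mathcal D_c$, fill as many of the last subsets as possible with unmarked zeros. Deal all remaining inputs in turn, sorted by type and position, to the other subsets, which we call mixed.

Consider an expert with $N\asymp m$ zeros and latent variance $u$ at $0$. Averaging its observations at $0$ shows that $u\le1/N$. Its grid inputs are asymptotically equidistributed, so for $g\in\mathcal H$ with $g(0)=1$, (3) gives
$$1/u\le\|g\|_{\mathcal H}^2+N+2m\Big(\int_0^1g^2+o(1)\Big).$$
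The integral can be made arbitrarily small, since $\mathcal H$ is dense in $C[0,1]$ by Fourier truncation. Thus $Nu\to1$, uniformly over the experts.

The equations $(K+I)w=k_*$ show that each zero has weight $u$. By (1), the squared weights of the grid inputs sum to at most $u-Nu^2=o(1/m)$, so their absolute values sum to $o(1)$.

Write $\mu_{\mathcal A}=\sum_jW_jy_j$. Since $v=\mathcal O(1/m)$, all precisions in (2) tend to $1$, $\beta_i=(v-v_i)/2+\mathcal O(m^{-2})$ and $\sum_i\beta_i=\mathcal O(1)$. Hence
$$\sum_{\rm grid}|W_j|\to0,\qquad\sum_jW_j^2\to0. \tag{6}$$

For the communication expert, $mv\to1/(2\theta)$ and the total marked weight tends to $1/2$. For each of the $(1-\theta+o(1))m$ mixed experts, the corresponding limits are $1/(3\theta)+\mathcal O(1)$ and $2/3+\mathcal O(\theta)$, with absolute implied constants. The $\beta_i$ of the other experts sum to at most $1/4+o(1)$. Therefore
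$$\sum_{\rm marked}W_j\to\frac12\Big(\frac1{2\theta}-\frac1{3\theta}\Big)\Big(\frac23-\frac12\Big)+\mathcal O(1)=\frac1{72\theta}+\mathcal O(1).$$

By a diagonal argument, choose $\theta_n\to0$ so slowly that (6) persists and $\theta_n\sum_{\rm marked}W_j\to1/72$ in probability. Then move the marked inputs to a point $t_n>0$. By continuity, we may take $t_n$ strictly decreasing to $0$ and so small that $W$ changes by at most $1/n$ in $\ell^1$, for each of the finitely many partitions.

Finally, let $\mu_\eta$ be continuous with $\mu_\eta(0)=0$ and $\mu_\eta(t_n)=\theta_n$. By (6), the grid responses and the noise contribute $o_P(1)$, so $\mu_{\mathcal A}\to1/72\ne\mu_\eta(0)$. At least half of the inputs form a regular grid, so (A1) holds. ∎
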